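\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}

\title{Graded Penalties and Global Guarantees for Coordinate Descent in Sinusoidal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dependence on initialization when a sum of sinusoids is fitted by least absolute deviations (LAD), one component at a time. Naik and Kundu suggest fitting more components than the signal contains. We prove that this works for a modified objective in which each of the $q$ fitted components has its own $\ell_1$ penalty level, and the ends of the record are tapered by adding artificial noise. Suppose that $n$ observations consist of $p$ sinusoids of total amplitude at most $L\ge1$, plus i.i.d.\ errors with a symmetric Lipschitz density that is positive at zero. If $CpL^2\log^5n\le q\le n^{1/5}$, then, with high probability, every point that cannot be improved by changing a single component has mean squared error $O(p\log^4n/n)$, outside an arbitrarily small fixed fraction of the record at each end. No frequency separation, minimum amplitude or moment condition is needed. Weighted medians and frequency searches reach this accuracy from every starting point, in time polynomial in $n$ and the initial amplitudes. With a common lasso, ridge or elastic-net penalty, or with none, errors of order $q^{-2}$ persist at the same stopping tolerance for $C\le q\le c\sqrt{n/\log n}$. For tapered least squares with sub-Gaussian errors, our guarantee holds whenever $L\le n$ and $Cp\log^5n\le q\le n$.
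\end{abstract}

\section{Introduction}

Recovering a few oscillations from a noisy record is a basic task in signal processing and time series analysis. The observations are
\begin{equation}\label{eq:model}
y_t=x_t+\varepsilon_t,\qquad
x_t=\sum_{l=1}^p\bigl(A_l^0\sin(\theta_l^0t)+B_l^0\cos(\theta_l^0t)\bigr),\qquad t=1,\dots,n,
\end{equation}
with unknown amplitudes and frequencies. Direct fitting is highly non-convex, and many practical methods improve one component at a time. For least squares (LS), examples are RELAX \citep{listoica} and Newtonized matching pursuit \citep{nomp}. For heavy-tailed errors, \citet{nk} minimize the LAD criterion by alternating weighted medians for the amplitudes with a search for each frequency. Their experiments show a strong dependence on the starting point. They recommend fitting spare components, which they expect to prevent missed frequencies and then to shrink to negligible size, and they name regularization as a direction for further work.

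General results on coordinate descent concern stationarity of limit points \citep{tseng}, and do not say whether those points are accurate. Statistical guarantees are available for other methods. Atomic norm denoising is nearly minimax for Gaussian errors and separated frequencies \citep{tbr}. Adaptive filtering is nearly minimax for Gaussian errors without separation \citep{ostrovskii}. Recovery in the presence of outliers is studied by \citet{demix} and \citet{chende}. Closest to our question, \citet{chizat} proves global convergence of over-parameterized gradient descent on measures, for smooth losses, under a non-degeneracy condition and from an initialization that covers the parameter space finely enough.

In this work we ask whether a modest number of spare components can make \emph{every} stopping point of the simple method accurate. One obstruction is symmetry. All the fitted components can share one strong sinusoid, and then none of them gains by leaving for a weak one. We break the symmetry with a \emph{graded penalty}: component $j$ pays its own price $\lambda_j$ per unit of amplitude, and the prices form a geometric progression. We also taper the ends of the record. The amplitude updates remain weighted medians.

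Theorem~\ref{thm:lad} shows that every stopping point then has error $O(p\log^4n/n)$ away from the tapered ends. It assumes a symmetric Lipschitz error density that is positive at zero, and $CpL^2\log^5n\le q\le n^{1/5}$ fitted components, where $L\ge1$ bounds the total amplitude. The frequencies are arbitrary. The rate is optimal up to the logarithm, since an error of order $p/n$ is unavoidable for Gaussian noise even with known frequencies. For fixed $p$ and $L$, a polylogarithmic number of components is thus enough. Theorem~\ref{thm:lower} shows that with a common elastic-net penalty the same guarantee fails for $C\le q\le n^{1/2-\epsilon}$, for each fixed $\epsilon>0$. Theorem~\ref{thm:ls} treats LS with sub-Gaussian errors, where the factor $L^2$ is not needed for $L\le n$. To our knowledge, these are the first near-minimax guarantees that cover all stopping points of a component-wise method for sinusoids, for either loss.

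The proof counts peaks in the Fourier transform of the residual signs. If the highest peak is too high, every component whose price is well below that height must be in use. A component in use sits at an almost critical point whose height equals its price. Because the prices differ, few such components can share a Fourier cell, so there must be many high peaks. A second argument shows that the error of the fit supports only $O(p\log^3n)$ of them.

Several ingredients are borrowed. An unused component certifies optimality in \citet{haeffele}, and unequal penalties break a symmetry of linear autoencoders in \citet{bao}. We count critical values in the manner of \citet{yomdin}, and use the hole-filling iteration of \citet{widman}. Filters that reproduce the signal are central to \citet{ostrovskii}. Linearizing a sign by adding noise is known as dithering \citep{gray}.

Section~\ref{sec:background} defines the objective and states the statistical results. Section~\ref{sec:method} gives the algorithm, and Section~\ref{sec:conclusion} discusses what remains open. The proofs are in the Appendix.

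\section{Background}\label{sec:background}

Fix $\delta\in(0,1/4]$, and let $\cI$ be the set of integers in $[\delta n,(1-\delta)n]$. Frequencies lie on the circle $\mathbb R/2\pi\mathbb Z$. Let $L\ge1$ satisfy $\sum_l(|A_l^0|+|B_l^0|)\le L$. For the LAD results we assume the following.

\paragraph{Assumption E.} The errors are i.i.d.\ with a symmetric Lipschitz density $f$, and $f(0)>0$.

\medskip
This includes the Laplace, Student and Cauchy laws. Positive constants $c,C$ depend only on $f$ and $\delta$, and may change from line to line. All results are for $n$ larger than such a constant.

\subsection{Penalized Univariate LAD Minimization}

\begin{lemma}\label{lem:median}
For $\Lambda>0$, the minimizers of $b\mapsto\sum_i|u_i-bz_i|+\Lambda|b|$ are the weighted medians of the ratios $u_i/z_i$ with $z_i\ne0$, with weights $|z_i|$, together with the value $0$, with weight $\Lambda$.
\end{lemma}

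This is standard, since the penalty is one more observation \citep{wulange,nkcd}.

\subsection{The Graded LAD Objective}

We fit $q$ components. Write $\beta=(A_j,B_j,\theta_j)_{j\le q}$ and
\[
s_t(\beta)=\sum_{j=1}^q\bigl(A_j\sin(\theta_jt)+B_j\cos(\theta_jt)\bigr),\qquad a_j=|A_j|+|B_j|.
\]
The prices are
\[
\lambda_j=\lambda_0\,n^{2j/q},\qquad \lambda_0=12\sqrt{\log n/n}.
\]
To taper the record, put
\[
N=\frac{\delta n}{20\log n},\qquad
\sigma_t=e^{(\delta n-t)/N}+e^{(t-(1-\delta)n)/N},\qquad
w_t=\frac1{1+\sigma_t}.
\]
Draw independent standard normal variables $Z_t$, once, and set $\tilde y_t=y_t+\sigma_tZ_t$. The added noise decays exponentially towards the interior of $\cI$. The objective and the error of a fit are
\begin{equation}\label{eq:objective}
G(\beta)=\frac1n\sum_{t=1}^n|\tilde y_t-s_t(\beta)|+\sum_{j=1}^q\lambda_ja_j,
\qquad
\cR(\beta)=\frac1n\sum_{t=1}^nw_t^2\bigl(s_t(\beta)-x_t\bigr)^2.
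\end{equation}
Since $w_t\ge1/3$ on $\cI$, a bound on $\cR$ bounds the ordinary mean squared error on $\cI$.

We allow four moves for component $j$:
\begin{enumerate}
\item change $A_j$;
\item change $B_j$;
\item change $\theta_j$;
\item \emph{reset} $(A_j,B_j)$ to $(\pm\lambda_j,0)$ or $(0,\pm\lambda_j)$, and choose any $\theta_j$.
\end{enumerate}
The first three are those of \citet{nk}. The fourth lets a component of zero amplitude look for a frequency. We call $\beta$ \emph{$\tau$-stable} if no single move lowers the objective by more than $\tau$. In particular, a point that cannot be improved by changing one component is $\tau$-stable for all $\tau\ge0$.

\subsection{Accuracy of Every Stable Point}

\begin{theorem}[Global Accuracy]\label{thm:lad}
Suppose that Assumption E holds and that
\begin{equation}\label{eq:range}
CpL^2\log^5n\le q\le n^{1/5},
\end{equation}
with $C$ sufficiently large. Let $\tau=(q\log n/n)^2$. With probability at least $1-1/n$, every $\tau$-stable point of $G$ satisfies
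\begin{equation}\label{eq:main}
\cR(\beta)\le\frac{Cp\log^4n}{n},\qquad
\#\{j:a_j\ge\lambda_0\}\le Cp\log^4n.
\end{equation}
\end{theorem}

\begin{proof}See the Appendix.\end{proof}

Neither bound grows with $q$. The choice $q=\lfloor n^{1/5}\rfloor$ therefore serves all signals in the range \eqref{eq:range}, without knowledge of $p$, $L$ or $f$. The second bound is a form of the implicit model selection anticipated by \citet{nk}.

Isolated frequencies can be read off the fit. With $T=n/(20\sqrt{\log n})$ and $\gamma_t=e^{-(t-n/2)^2/2T^2}$, let
\[
X(\theta)=\sum_{t\in\cI}\gamma_ts_t(\beta)e^{-\mathrm i\theta(t-n/2)}\Big/\sum_{t\in\cI}\gamma_t.
\]

\begin{corollary}\label{cor:freq}
Let $L\le n$ and let $\beta$ satisfy \eqref{eq:main}. Suppose that $\theta_l^0$ is at distance at least $2\log^2n/n$ from $-\theta_l^0$ and from all $\pm\theta^0_{l'}$, $l'\ne l$. Suppose also that $R_l=((A_l^0)^2+(B_l^0)^2)^{1/2}\ge C\sqrt{p/n}\,\log^3n$. Then any maximizer $\hat\theta_l$ of $|X|$ within $\log^2n/n$ of $\theta_l^0$ satisfies
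\[
|\hat\theta_l-\theta_l^0|\le C\sqrt p\,\log^3n\big/\bigl(R_l\,n^{3/2}\bigr).
\]
\end{corollary}

\subsection{Failure of a Common Penalty}

\begin{theorem}[Common Penalties]\label{thm:lower}
Suppose that Assumption E holds and $C\le q\le c\sqrt{n/\log n}$. Replace the penalty in $G$ by
\[
\sum_{j=1}^q\bigl(\lambda a_j+\mu(A_j^2+B_j^2)\bigr),\qquad\lambda,\mu\ge0.
\]
There is a signal with $p=2$ and $L=2$ for which, with probability at least $1-1/n$, the following holds for all $\lambda,\mu$. Some $\beta$ has $\cR(\beta)\ge c/q^2$, although no replacement of one component by an arbitrary sinusoid lowers the objective by more than $(q\log n/n)^2$. The same is true without tapering, that is, with $\sigma_t\equiv0$ and $w_t\equiv1$.
\end{theorem}

\begin{proof}See the Appendix.\end{proof}

The untapered case with $\lambda=\mu=0$ is the objective of \citet{nk}.

\subsection{Extension to Least Squares}

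For LS the taper is an ordinary weight, and no noise is added. Let
\[
G_2(\beta)=\frac1{2n}\sum_{t=1}^nw_t\bigl(y_t-s_t(\beta)\bigr)^2+\sum_{j=1}^q\lambda_ja_j.
\]

\begin{theorem}[Least Squares]\label{thm:ls}
Suppose that the errors are independent, with $\mathbb Ee^{u\varepsilon_t}\le e^{u^2/2}$ for all real $u$. Let $L\le n$ and $Cp\log^5n\le q\le n$. With probability at least $1-1/n$, every $n^{-4}$-stable point of $G_2$ satisfies \eqref{eq:main}. The constants depend only on $\delta$.
\end{theorem}

\begin{proof}See the Appendix.\end{proof}

\section{Proposed Methodology}\label{sec:method}

Algorithm~\ref{alg} tries the four moves in turn and keeps those that give a sufficient decrease. The components may be visited in any order within a sweep.

\begin{algorithm}[H]
\caption{LAD Coordinate Descent with Graded Penalties}\label{alg}
\begin{algorithmic}[1]
\Require Observations $y_1,\dots,y_n$, margin $\delta$, number of components $q$, any $\beta^{(0)}$
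\State Form $\tilde y$; set $\beta\gets\beta^{(0)}$ and $\tau\gets(q\log n/n)^2$
\Repeat
\For{$j=1$ to $q$}
\For{each of the four moves}
\State For moves 1 and 2, minimize $G$ by Lemma~\ref{lem:median}
\State For moves 3 and 4, minimize $G$ to within $\tau/2$ by grid search
\State Accept the result if it lowers $G$ by more than $\tau/2$
\EndFor
\EndFor
\Until a full sweep accepts no move
\State \Return $\beta$
\end{algorithmic}
\end{algorithm}

\begin{corollary}[Arbitrary Initialization]\label{cor:alg}
Under the assumptions and on the event of Theorem~\ref{thm:lad}, Algorithm~\ref{alg} returns a point satisfying \eqref{eq:main}, for every $\beta^{(0)}$. It uses at most $1+4\Gamma/\tau$ sweeps, where $\Gamma=L+\sum_j(1+\lambda_j)a_j^{(0)}$. The number of arithmetic and trigonometric operations is polynomial in $n$ and $\Gamma$.
\end{corollary}

The starting point may depend on the data. The corollary concerns the accuracy of the output, which need not minimize $G$.

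\paragraph{The role of the added noise.}
A sharp end of the record spreads the fitting error over many frequencies, so the proof needs a taper. Small weights would allow large errors near the ends, where the sign function would create harmonics. Added noise reduces the influence of those observations and also keeps the expected sign almost linear in the error.

\section{Conclusion}\label{sec:conclusion}

In the ranges of Theorems~\ref{thm:lad} and~\ref{thm:ls}, unequal prices and a taper make component-wise fitting of sinusoids nearly minimax from every starting point, with no condition on the frequencies. The results concern the modified objectives. We have not optimized the constants or the logarithmic powers, and we report no experiments.

We do not know whether the taper can be removed, which would give a guarantee on the whole record. For LAD, it is also open whether symmetry of the errors, the factor $L^2$ and the restriction $q\le n^{1/5}$ are needed.

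\section*{Appendix}

Write $\av z=n^{-1}\sum_{t=1}^nz_t$, $\av{u,z}=\av{uz}$ and $\|z\|_\infty=\max_{1\le t\le n}|z_t|$. Sums of sinusoids are defined on all of $\mathbb Z$. For an even function $m$ on the circle, $m[z]$ denotes $z$ with each component of frequency $\theta$ multiplied by $m(\theta)$. If $m$ is a trigonometric polynomial, this is convolution with its coefficients, which also defines $m[z]$ for any sequence $z$.

We use two classical facts. Bernstein's inequality says that a trigonometric polynomial $g$ of degree $n$ has $\sup|g'|\le n\sup|g|$. Next, divide the circle into $n$ equal \emph{cells}. The large sieve \citep{montgomery} gives
\begin{equation}\label{eq:sieve}
\sum_j\bigl|\av{z,e^{\mathrm i\theta_jt}}\bigr|^2\le C\av{z^2}
\quad\text{if the $\theta_j$ lie in distinct cells.}
\end{equation}

\subsection*{Properties of the Errors}

Let $f_t$ be the density of $\tilde\varepsilon_t=\varepsilon_t+\sigma_tZ_t$. It is symmetric. Estimating the convolution through either factor shows that $f_t\le Cw_t$, and that $f_t$ has Lipschitz constant at most $Cw_t^2$. Since $f$ is bounded below near zero, $f_t(0)\ge cw_t$. Hence there is $c_0>0$ such that $f_t(u)\ge cw_t$ whenever $w_t|u|\le2c_0$. Put
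\[
\Psi_t(u)=\mathbb E\sgn(\tilde\varepsilon_t+u)=2\int_0^uf_t,\qquad h_t=2f_t(0)\asymp w_t.
\]
Then
\begin{gather}
|\Psi_t(u)-\Psi_t(u')|\le C\min(w_t|u-u'|,1),\qquad
|\Psi_t(u)-h_tu|\le Cw_t^2u^2,\label{eq:psi1}\\
\bigl(\Psi_t(u+z)-\Psi_t(u)\bigr)z\ge c\min(w_tz^2,|z|)\quad\text{if }w_t|u|\le c_0.\label{eq:psi2}
\end{gather}
For a sequence $r$, let $\Psi(r)=(\Psi_t(r_t))_t$ and $v(r)=(\sgn(\tilde\varepsilon_t+r_t))_t$. Any value in $[-1,1]$ may be used for $\sgn0$.

\begin{lemma}\label{lem:noise}
With probability at least $1-1/n$, both of the following hold.
\begin{enumerate}
\item[(a)] For all $\theta$, $|\av{v(0),\sin\theta t}|\le\lambda_0/4$ and $|\av{v(0),\cos\theta t}|\le\lambda_0/4$.
\item[(b)] Let $m\in\{5,3q\}$ and $\kappa_m=m\log n/n$. For all sums $r,r',z$ of at most $m$ sinusoids each,
\begin{multline*}
|\av{v(r)-v(r')-\Psi(r)+\Psi(r'),z}|\\
\le C\Bigl(\kappa_m\|z\|_\infty\av{|z|\min(w|r-r'|,1)}\Bigr)^{1/2}+C\kappa_m\|z\|_\infty.
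\end{multline*}
\end{enumerate}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, the functions in (a) are at most $\sqrt{8\log n/n}$ in absolute value on a uniform grid of $n^2$ points, except with probability $4n^{-2}$. Bernstein's inequality extends the bound to all $\theta$ at the cost of a factor $(1-\pi/n)^{-1}$. This proves (a).

For (b), consider the sets $D=\{(t,e):z_t>u,\ -r_t<e\le-r'_t\}$ and $D=\{(t,e):e=-r_t\}$. They are defined by signs of polynomials of degree at most $n+1$ in $O(m)$ variables: $u$, the amplitudes, and the sines and cosines of the frequencies. A family of $J$ polynomials of degree at most $d$ in $V\le J$ variables has at most $(8edJ/V)^V$ sign patterns \citep{warren,gj}. The sets therefore cut out at most $n^{Cm}$ subsets of any $2n$ points.

We use Vapnik--Chervonenkis symmetrization. Let $S$ count the $t$ with $(t,\tilde\varepsilon_t)\in D$, let $\bar S=\mathbb ES$, and let $S'$ be the count for an independent copy of the errors. By Chebyshev's inequality, $|S'-\bar S|\le(2\bar S)^{1/2}$ with probability at least $1/2$. In that case, for $\xi\ge1$, the inequality $|S-\bar S|>C((\xi\bar S)^{1/2}+\xi)$ implies $|S-S'|>(2\xi(S+S'))^{1/2}$. Under independent random swaps of the two copies at each $t$, the last event has probability at most $2e^{-\xi}$ for each subset. Taking $\xi=Cm\log n$, we obtain, except with probability $n^{-2}$,
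\[
|S-\bar S|/n\le C(\kappa_m\bar S/n)^{1/2}+C\kappa_m\quad\text{for all }D.
\]
In particular, at most $Cn\kappa_m$ of the numbers $\tilde\varepsilon_t+r_t$ vanish, so the convention for $\sgn0$ affects only the last term of (b). With $\sgn0=-1$, the difference $v(r)-v(r')$ is twice the difference of the indicators of $-r_t<\tilde\varepsilon_t\le-r'_t$ and $-r'_t<\tilde\varepsilon_t\le-r_t$. Write
\[
z_t=\int_0^{\|z\|_\infty}\bigl(\mathbf 1\{z_t>u\}-\mathbf 1\{-z_t>u\}\bigr)\,du,
\]
integrate the bound for the counts, and apply Cauchy--Schwarz in $u$ together with \eqref{eq:psi1}.
\end{proof}

We work on this event from now on, and put $\kappa=q\log n/n$, so that $\tau=\kappa^2$. Let $r=x-s(\beta)$. Changing one component adds to the fit a sequence $z$, and changes the LAD term by
\begin{equation}\label{eq:expand}
-\av{v(r),z}+\mathcal B,\qquad
\mathcal B=\int_0^1\av{v(r)-v(r-uz),z}\,du\le C\|z\|_\infty(\|z\|_\infty+\kappa).
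\end{equation}
The bound follows from Lemma~\ref{lem:noise}(b) and \eqref{eq:psi1}.

\subsection*{Proof of Theorem~\ref{thm:lad}}

Condition \eqref{eq:range} gives $L\le q^{1/2}\log^{-5/2}n$. Hence, uniformly as $n\to\infty$,
\begin{equation}\label{eq:small}
\kappa\asymp q\lambda_0^2,\qquad q^2L\lambda_0\to0,\qquad q\kappa/\lambda_0\to0.
\end{equation}
Fix a $\tau$-stable $\beta$, and put $r=x-s(\beta)$ and $v=v(r)$. Define
\[
g_1(\theta)=\av{v,\sin\theta t},\qquad g_2(\theta)=\av{v,\cos\theta t},\qquad
M=\max(\lambda_0,\sup|g_1|,\sup|g_2|)\le1.
\]
We measure sequences by
\[
H_1(z)=\av{\min(wz^2,|z|)},\qquad H_2(z)=\av{\min(w^2z^2,w|z|)},
\]
and set $E=H_1(r)$ and $U=H_2(r)\le E$.

\paragraph{Consequences of stability.}

\begin{lemma}\label{lem:stable}
The following hold for each $j$. Parts (a) and (b) also hold with $B_j,g_2$ in place of $A_j,g_1$.
\begin{enumerate}
\item[(a)] If $|A_j|\ge\kappa$, then $|g_1(\theta_j)-\lambda_j\sgn A_j|\le C\kappa$.
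\item[(b)] $A_jg_1(\theta_j)\ge\frac34\lambda_j|A_j|-C\kappa^2$.
\item[(c)] If $a_j\le\lambda_j/2$, then $M\le C_1\lambda_j$, for a constant $C_1\ge1$.
\item[(d)] If $a_j>0$, then $|A_jg_1'(\theta_j)+B_jg_2'(\theta_j)|\le Cn\kappa(a_j+M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply \eqref{eq:expand} to the moves $A_j\to A_j\pm\kappa$. This gives (a), and hence (b) when $|A_j|\ge\kappa$. When $|A_j|<\kappa$, the move $A_j\to0$ gives (b).

For (c) we may assume $M>\lambda_0$. Reset the component at a frequency where $M$ is attained, with the favorable sign. The objective changes by at most $-\lambda_jM+a_jM+C\lambda_j^2$. This is at least $-\kappa^2\ge-\lambda_j^2$, which gives (c).

For (d), move $\theta_j$ by $\pm\kappa/(na_j)$. Then $\|z\|_\infty\le\kappa$ and the penalty is unchanged, so $\av{v,z}\le C\kappa^2$. Now $\av{v,z}$ is the increment of $A_jg_1+B_jg_2$, whose second derivative is bounded by $n^2a_jM$. Taylor's formula gives (d).
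\end{proof}

\paragraph{An energy inequality.}
Let $m$ be even, with values in $[0,1]$. Put $z=m[r]$, $L_m=\sum_lm(\theta_l^0)(|A_l^0|+|B_l^0|)$ and $W=L_m+\sum_jm(\theta_j)a_j$, so that $\|z\|_\infty\le W$. Lemma~\ref{lem:stable}(b) gives
\[
\av{v,z}\le ML_m-\tfrac34\sum_jm(\theta_j)\lambda_ja_j+Cq\kappa^2.
\]
By Lemma~\ref{lem:noise}(a), $|\av{v(0),z}|\le\lambda_0W/4$. By part (b) of that lemma and the arithmetic--geometric mean inequality,
\[
|\av{v-v(0)-\Psi(r),z}|\le\lambda_0W/4+C(\kappa/\lambda_0)\av{|z|\min(w|r|,1)}.
\]
Since $q\kappa^2\le M^2$, these three bounds give
\begin{equation}\label{eq:energy}
\av{\Psi(r),z}+\tfrac14\sum_jm(\theta_j)\lambda_ja_j
\le2ML_m+C\frac{\kappa}{\lambda_0}\av{|z|\min(w|r|,1)}+CM^2.
\end{equation}
Take $m\equiv1$ and use \eqref{eq:psi2} with $u=0$. As $\kappa/\lambda_0\to0$, we obtain
\begin{equation}\label{eq:crude}
E+\sum_j\lambda_ja_j\le CML.
\end{equation}
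In particular, the total amplitude of $r$ is at most $n^3$.

We also have $\av{\min(w|r|,1)}\le E^{1/2}$. By \eqref{eq:small} and \eqref{eq:crude}, $\kappa^2E=o(M^4)$. Lemma~\ref{lem:noise} therefore gives
\begin{equation}\label{eq:transfer}
\sup_\theta|g_1(\theta)-\av{\Psi(r),\sin\theta t}|\le\lambda_0/4+o(M),
\end{equation}
and the same bound for $g_2$ and the cosine.

\paragraph{Distinct prices need distinct peaks.}

\begin{lemma}\label{lem:count}
Fix $\alpha\in(0,1]$ and let $J_\alpha=\{j:\min(a_j,\lambda_j)\ge\alpha M\}$. For $n$ large,
\[
|J_\alpha|\,M^2\le C_\alpha\,U\log n.
\]
\end{lemma}

\begin{proof}
Constants here may depend on $\alpha$. We first show that a cell contains $\theta_j$ for at most $C\log n$ indices $j\in J_\alpha$. Parameterize the cell by $\theta=\theta_*+u/n$, $0\le u\le2\pi$, and let $u_j$ correspond to $\theta_j$. In this variable all derivatives of $g_1,g_2$ are bounded by $M$. Their Taylor polynomials $P_1,P_2$ of degree $d=\lceil\log n\rceil$ thus approximate them, and their first derivatives, to within $\kappa$.

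We assign to each $j\in J_\alpha$ in the cell one of eight pairs $(P,R)$ of polynomials:
\[
(P,R)=\begin{cases}
((\sgn A_j)P_1,\ 0),&|B_j|<\kappa,\\
((\sgn B_j)P_2,\ 0),&|A_j|<\kappa,\\
((\sgn A_j)P_1,\ (\sgn B_j)P_2-(\sgn A_j)P_1),&\text{otherwise}.
\end{cases}
\]
The first two cases exclude each other, because $a_j\ge\alpha M$ and $\kappa=o(M)$. We claim that
\begin{equation}\label{eq:critical}
|P(u_j)-\lambda_j|\le C\kappa,\qquad|R(u_j)|\le C\kappa,\qquad|P'(u_j)|\le|R'(u_j)|+C\kappa.
\end{equation}
The first two bounds follow from Lemma~\ref{lem:stable}(a). For the third, use part (d). In the first two cases the small coefficient contributes at most $\kappa M\le C\kappa a_j$, and the other has modulus at least $a_j/2$. In the last case, (d) says that $|a_jP'(u_j)+|B_j|R'(u_j)|\le C\kappa a_j$.

Let $\mathcal Z\subset[0,2\pi]$ be the set where the last two inequalities of \eqref{eq:critical} hold. It is defined by the signs of a bounded number of polynomials of degree at most $d$, so it is a union of $O(d)$ intervals, possibly degenerate. Since $R$ has at most $d$ monotone pieces,
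\[
\int_{\mathcal Z}|P'|\le\int_{\{|R|\le C\kappa\}}|R'|+C\kappa\le Cd\kappa.
\]
The prices assigned to this pair therefore lie in $O(d)$ intervals of total length $O(d\kappa)$. Distinct prices differ by at least $2\lambda_0\log n/q\ge\kappa$. Hence there are $O(d)$ of them, as claimed.

It follows that $J_\alpha$ occupies at least $c|J_\alpha|/\log n$ cells. By Lemma~\ref{lem:stable}(a) and \eqref{eq:transfer}, each $j\in J_\alpha$ has $|\av{\Psi(r),e^{\mathrm i\theta_jt}}|\ge\lambda_j/2\ge\alpha M/2$. Apply \eqref{eq:sieve} and $\av{\Psi(r)^2}\le CU$.
\end{proof}

\paragraph{Properties of the taper.}
Call a quantity \emph{negligible} if it is $O(n^{-3})$; note that $M^2\ge1/n$. On $\mathbb Z$, the function $\log w_t$ is $1/N$-Lipschitz. Outside $[1,n]$, $w_t$ is at most $n^{-20}$ and decays geometrically at rate $1/N$.

Let $b=C\log n/N\asymp\log^2n/n$, with $C$ large. Then
\begin{equation}\label{eq:orth}
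|\av{h,e^{\mathrm i\theta t}}|\le Cn^{-20}\qquad\text{for }b\le|\theta|\le\pi.
\end{equation}
Indeed,
\[
h_t=\frac{2}{\sqrt{2\pi}\,\sigma_t}\int f(u)e^{-u^2/2\sigma_t^2}\,du
\]
is analytic in the strip $|\operatorname{Im}t|\le N/2$. There $|\arg\sigma_t|\le1/2$ and $|\sigma_t|\asymp\sigma_{\operatorname{Re}t}$, so $|h_t|\le Cw_{\operatorname{Re}t}$. Shifting the contour bounds the Fourier transform of $h$ by $Cne^{-N|\theta|/2}$. Poisson summation and the bound on $w$ outside $[1,n]$ give \eqref{eq:orth}.

There is also an even probability density $\Phi$ on the circle that is a trigonometric polynomial of degree at most $N$ and has mass at most $n^{-20}$ outside $[-b,b]$. To obtain it, normalize $(\sin(\nu\theta/2)/(\nu\sin(\theta/2)))^{2d}$, where $d=\lceil30\log n\rceil$ and $\nu=\lfloor N/d\rfloor$. This function is at most $n^{-60}$ for $e\pi/\nu\le|\theta|\le\pi$, and its integral is at least $c/N$.

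\begin{lemma}\label{lem:filter}
Let $m_i\ge0$ be finitely many even trigonometric polynomials of degree at most $N$. Suppose that $\sum_im_i\le1$, and that $\sum_im_i$ has mean at most $k/n$. If $|z_t|\le n^3$ on $\mathbb Z$, then, up to negligible terms,
\begin{align}
\sum_i\av{w^\nu m_i[z]^2}&\le C\bigl(H_\nu(z)+kH_\nu(z)^2\bigr),\qquad\nu=1,2,\label{eq:filter2}\\
\|w\,m_i[z]\|_\infty&\le C\bigl((kH_2(z))^{1/2}+kH_2(z)\bigr).\label{eq:filterinf}
\end{align}
\end{lemma}

\begin{proof}
The weight $w$ changes by a bounded factor over the length of the filters. In particular, the entries of $z$ outside $[1,n]$ contribute negligible terms. Split the remaining entries as $z'+z''$, where $z'$ keeps those with $w_t|z_t|\le1$.

On a block of length $\lfloor N\rfloor$, $m_i[z']$ depends only on entries within $N$ of the block. Parseval's identity and $\sum_im_i^2\le1$, summed over blocks, give
\[
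\sum_i\av{w^\nu m_i[z']^2}\le C\av{w^\nu z'^2}\le CH_\nu(z).
\]
The coefficients of all the $m_i$ have total squared norm at most $k/n$. Minkowski's inequality thus gives
\[
\Bigl(\sum_i\av{w^\nu m_i[z'']^2}\Bigr)^{1/2}\le C\sqrt k\,\av{w^{\nu/2}|z''|}\le C\sqrt k\,H_\nu(z).
\]
For \eqref{eq:filterinf}, use Cauchy--Schwarz on $z'$. On $z''$, use that every coefficient of $m_i$ has modulus at most $k/n$.
\end{proof}

\paragraph{The error supports few peaks.}

\begin{lemma}\label{lem:local}
There are constants $c_2,C_2,C$ such that, with $k=C_2p\log^3n$,
\[
kE\le c_2\quad\Longrightarrow\quad U\le CkM^2.
\]
\end{lemma}

\begin{proof}
Let $\dist(\theta)$ be the distance to $\{\pm\theta_l^0\}$, and define
\[
\Omega_i=\{\dist\le4ib\},\qquad\varphi_i=\mathbf 1_{\Omega_i}*\Phi,\qquad1\le i\le\ell+1.
\]
Here $\ell\asymp\log n$ is chosen below, and $C_2$ is then chosen so that $|\Omega_{\ell+1}|\le k/n$. The constants $c,C$ in this proof do not depend on these choices. The $\varphi_i$ increase with $i$ and take values in $[0,1]$. Moreover,
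\begin{equation}\label{eq:cut}
1-\varphi_i\le n^{-20}\ \text{ on }\{\dist\le(4i-1)b\},\qquad
\varphi_i\le n^{-20}\ \text{ on }\{\dist\ge(4i+1)b\}.
\end{equation}
Define the near part, the far part and the shell of the error by
\[
u_i=\varphi_i[r],\qquad r_i=r-u_i,\qquad d_i=u_i-u_{i-1},
\]
and put $F_i=H_1(r_i)$. Lemma~\ref{lem:filter} and $kU\le kE\le c_2\le1$ give, up to negligible terms,
\begin{equation}\label{eq:near}
\av{wu_i^2}\le CE,\qquad\av{w^2u_i^2}\le CU,\qquad
\eta:=\max_i\|wu_i\|_\infty\le C(kU)^{1/2}.
\end{equation}
Since $H_1(z+z')\le4H_1(z)+4H_1(z')$, we also have $F_i\le CE$ up to a negligible term. Thus $kF_i\le C$.

\emph{The far part is controlled by one shell.}
Let $2\le i\le\ell$. Splitting according to whether $w|r_i|\le1$ gives
\[
\av{|r_i|\min(w|r|,1)}\le F_i+(F_iE)^{1/2}.
\]
By \eqref{eq:small} and \eqref{eq:crude}, $(\kappa/\lambda_0)^2E\le M^2$. Apply \eqref{eq:energy} with $m=1-\varphi_i$, for which $L_m\le n^{-20}L$. This yields
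\begin{equation}\label{eq:upper}
\av{\Psi(r),r_i}\le o(F_i)+CMF_i^{1/2}+CM^2.
\end{equation}

If $c_2$ is small, then $\eta\le c_0$, and \eqref{eq:psi2} gives
\[
\av{\Psi(r),r_i}\ge cF_i+\av{hu_{i-1},r_i}+\av{e_i,r_i},
\qquad e_i=hd_i+\Psi(u_i)-hu_i.
\]
The middle term is negligible. Indeed, by \eqref{eq:cut}, after discarding components of total amplitude $O(n^{-17})$, the frequencies of $u_{i-1}$ and $r_i$ are at least $2b$ apart, with either sign, and \eqref{eq:orth} applies. By \eqref{eq:psi1} and \eqref{eq:near}, $\|e_i\|_\infty\le C\eta$ and
\[
\av{e_i^2/w}\le C\av{wd_i^2}+C\eta^2\av{wu_i^2}\le C\av{wd_i^2}+C\rho,
\qquad\rho:=kUE+M^2.
\]
The same splitting as before gives $|\av{e_i,r_i}|\le C\eta F_i+\av{e_i^2/w}^{1/2}F_i^{1/2}$. Combining this with \eqref{eq:upper}, and taking $c_2$ small, we obtain
\begin{equation}\label{eq:shell}
F_i\le C\av{wd_i^2}+C\rho.
\end{equation}

\emph{Hole filling.}
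Put $T_i=\sum_{i'=i}^{\ell}\av{wd_{i'}^2}$. For $i'\ge i+2$, \eqref{eq:cut} gives $(\varphi_{i'}-\varphi_{i'-1})\varphi_i\le n^{-20}$. Hence $d_{i'}$ equals $(\varphi_{i'}-\varphi_{i'-1})[r_i]$ to within $n^{-17}$. By \eqref{eq:filter2} and \eqref{eq:shell},
\[
T_{i+2}\le CF_i+C\rho\le C(T_i-T_{i+2})+C\rho,
\qquad\text{so}\qquad
T_{i+2}\le\frac{C}{C+1}(T_i+\rho).
\]
Also $T_2\le n^3$, by \eqref{eq:filter2} and \eqref{eq:crude}. Choose $\ell$ even and a sufficiently large multiple of $\log n$. Then $T_\ell\le C\rho$, and \eqref{eq:shell} gives $F_\ell\le C\rho$.

\emph{The near part.}
By \eqref{eq:psi2},
\[
cU\le\av{\Psi(r),hu_\ell}+\av{\Psi(r),hr_\ell}.
\]
Splitting according to whether $w|r_\ell|\le1$ bounds the second term by $CF_\ell+C(UF_\ell)^{1/2}$. For the first, put $Y(\theta)=\av{hu_\ell,e^{\mathrm i\theta t}}$. By \eqref{eq:orth} and \eqref{eq:cut}, $|Y|\le Cn^{-17}$ outside $\Omega_{\ell+1}$. By \eqref{eq:transfer}, $|\av{\Psi(r),e^{\mathrm i\theta t}}|\le CM$ everywhere. Parseval's identity and Cauchy--Schwarz give, up to negligible terms,
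\[
|\av{\Psi(r),hu_\ell}|\le CMn\int_{\Omega_{\ell+1}}|Y|\le CM\bigl(k\av{w^2u_\ell^2}\bigr)^{1/2}.
\]
With \eqref{eq:near}, these bounds yield $U\le CkM^2+CkUE$. The last term is absorbed when $c_2$ is small.
\end{proof}

\paragraph{Conclusion.}
Suppose that $M\ge4C_1\lambda_0$. The interval $[M/(4C_1),M/(2C_1)]$ lies in $[\lambda_0,\lambda_q]$, so it contains at least $cq/\log n$ prices. By Lemma~\ref{lem:stable}(c), all the corresponding indices belong to $J_\alpha$ with $\alpha=1/(8C_1)$. Lemma~\ref{lem:count} and \eqref{eq:crude} give
\begin{equation}\label{eq:many}
cqM^2/\log^2n\le U\le E\le CML.
\end{equation}
Thus $M\le CL\log^2n/q$, and $kE\le CpL^2\log^5n/q\le c_2$ by \eqref{eq:range}. Lemma~\ref{lem:local} and \eqref{eq:many} now imply $q\le Cp\log^5n$. This contradicts \eqref{eq:range} when the constant there is large enough.

Hence $M<4C_1\lambda_0$. Then $kE\le CkL\lambda_0\to0$, and Lemma~\ref{lem:local} gives
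\[
U\le Ck\lambda_0^2\le Cp\log^4n/n.
\]
Lemma~\ref{lem:count} with $\alpha=1/(4C_1)$ gives the second bound in \eqref{eq:main}.

It remains to compare $U$ with $\cR$. Let $\Omega$ be the $2b$-neighborhood of all true and fitted frequencies and their negatives, and let $m=\mathbf 1_\Omega*\Phi$. Then $r-m[r]$ is negligible, and $m$ has mean at most $Cq\log^2n/n$. Since $qU\log^2n\to0$, \eqref{eq:filterinf} gives $\|wr\|_\infty\le1$. Therefore $\cR(\beta)=U$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

Only \eqref{eq:psi1}--\eqref{eq:expand} and Lemma~\ref{lem:noise} are used, and they also hold without tapering. Choose a small constant $\epsilon>0$, and let
\[
x_t=\cos t+(\epsilon/q)\cos2t.
\]
The constant in the upper bound on $q$ is chosen afterwards, so that $\lambda_0+\kappa$ is a small multiple of $\epsilon/q$. For any fit, define $r,g_1,g_2,M$ as above. Lemma~\ref{lem:noise} gives
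\begin{equation}\label{eq:MR}
M\le C(\cR^{1/2}+\lambda_0+\kappa).
\end{equation}

\paragraph{Case 1: $\lambda+\mu/q\ge\epsilon/q$.}
Take $\beta$ within $\kappa^2$ of the infimum of the objective. The mean square of $x$ on $\cI$ is at least $1/2-o(1)$, so either $\cR\ge c$ or $\sum_ja_j\ge1/2$. In the second case some coefficient has modulus at least $1/(4q)$. Shrinking it by $\kappa$ lowers the penalty by at least $\kappa\epsilon/(4q)$. By \eqref{eq:expand}, it raises the LAD term by at most $\kappa M+C\kappa^2$. Hence $M\ge\epsilon/(4q)-C\kappa$, and \eqref{eq:MR} gives $\cR\ge c\epsilon^2/q^2$.

\paragraph{Case 2: $\lambda+\mu/q<\epsilon/q$.}
Let $s,s'$ be sinusoids with coefficient vectors $\mathbf a,\mathbf a'\in\mathbb R^2$ and frequencies $\theta\in[1/2,3/2]$, $\theta'\in[0,\pi]$. Put $z=s'-s$, $\zeta=\|z\|_\infty$ and $\Delta=n(\theta'-\theta)$. Then
\begin{equation}\label{eq:two}
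\Bigl(\frac1n\sum_{t\in\cI}z_t^2\Bigr)^{1/2}\asymp\zeta\asymp
\begin{cases}
|\mathbf a'-\mathbf a|+|\mathbf a||\Delta|,&|\Delta|\le1,\\
|\mathbf a|+|B'|+|A'|\min(1,n\sin\theta'),&|\Delta|>1.
\end{cases}
\end{equation}
For $|\Delta|$ below a large constant, write $z_t=\operatorname{Re}(e^{\mathrm i\theta t}Q(t/n))$, where $Q(u)$ is a combination of $1$ and $(e^{\mathrm i\Delta u}-1)/\Delta$. These two functions are uniformly linearly independent on $[\delta,1-\delta]$, and summation by parts bounds the oscillating part of the mean square by a relative error $O(1/n)$. For larger $|\Delta|$, the correlation of $s$ and $s'$ on $\cI$ is $O(1/|\Delta|)$, and their norms are computed separately.

Bernstein's inequality, $g_1(0)=g_1(\pi)=0$ and \eqref{eq:two} give $|\av{v(r),z}|\le CM\zeta$. Suppose that $r$ is a sum of at most three sinusoids, with $\|r\|_\infty\le c_0$. Then \eqref{eq:psi2}, \eqref{eq:two} and Lemma~\ref{lem:noise}(b) with $m=5$ show that the remainder in \eqref{eq:expand} satisfies
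\begin{equation}\label{eq:breg}
\mathcal B\ge c\min(\zeta^2,\zeta)-C\kappa_5\zeta.
\end{equation}

Now minimize the objective over points whose $q$ components all equal $(A/q,B/q,\theta)$, with $\theta\in[1/2,3/2]$. The penalty there is
\[
P(A,B)=\lambda(|A|+|B|)+(\mu/q)(A^2+B^2).
\]
At $(A,B,\theta)=(0,1,1)$, both $M$ and the subgradients of $P$ are at most $C\epsilon/q$. Comparison with this point, using \eqref{eq:breg}, shows that the minimizing fit is uniformly within $C\epsilon/q$ of $\cos t$. Its frequency is therefore interior, and it has $M\le C\epsilon/q$. Its error $r$ satisfies $\sum_{t\in\cI}r_t\cos2t\ge cn\epsilon/q$, so $\cR\ge c\epsilon^2/q^2$.

The first-order condition at this minimizer provides a choice of signs at the zero residuals such that
\[
(g_1(\theta),g_2(\theta))\in\partial P(A,B),\qquad Ag_1'(\theta)+Bg_2'(\theta)=0.
\]
The set $\partial P(A,B)$ is also the subdifferential of the penalty of one component at $\mathbf a=(A,B)/q$, where $|\mathbf a|\asymp1/q$. Replace one component by any sinusoid, and let $D$ be the change in penalty minus $\av{v(r),z}$.

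If $|\Delta|\le1$, convexity of the penalty and Taylor's formula give
\[
D\ge-CM\bigl(|\mathbf a'-\mathbf a||\Delta|+|\mathbf a|\Delta^2\bigr).
\]
If $|\Delta|>1$, then $D\ge-CM\zeta-C\epsilon/q^2$ and $\zeta\ge c/q$. In both cases $D\ge-C\epsilon\min(\zeta^2,\zeta)$. For small $\epsilon$, \eqref{eq:breg} shows that the objective changes by $D+\mathcal B\ge-C\kappa_5^2$. This is at least $-\kappa^2$ when $q$ exceeds a constant. \qed

\subsection*{Proof of Theorem~\ref{thm:ls}}

Repeat the proof of Theorem~\ref{thm:lad} with
\[
v(r)=w(\varepsilon+r),\qquad\Psi(r)=wr,\qquad h=w,\qquad\kappa=n^{-2},\qquad H_\nu(z)=\av{w^\nu z^2}.
\]
Lemma~\ref{lem:noise}(a) has the same proof. The left side of part (b) is zero, and the bound in \eqref{eq:expand} is immediate. Hence Lemma~\ref{lem:stable}, \eqref{eq:crude} and \eqref{eq:transfer} hold, and \eqref{eq:energy} holds without the term containing $\kappa/\lambda_0$.

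Since $M\le\lambda_0+E^{1/2}$, \eqref{eq:crude} gives $M\le CL\le\lambda_q$ and $E\le Cn^2$. The total amplitude of $r$ is at most $CL^2/\lambda_0\le n^3$. Lemma~\ref{lem:count} remains valid, because the prices are $\kappa$-separated and Taylor degree $\lceil\log n\rceil$ still gives accuracy $\kappa$.

The function $w=1/(1+\sigma)$ is analytic in the same strip, with the same bound, so \eqref{eq:orth} holds. In the proof of \eqref{eq:filter2} we take $z''=0$, which removes the term $kH_\nu^2$. In Lemma~\ref{lem:local} we have $e_i=wd_i$ and $\av{\Psi(r)-\Psi(u_i),r_i}=F_i$, and Cauchy--Schwarz replaces each splitting. That proof therefore gives $U\le CkM^2$, with $\rho=M^2$ and without any condition on $kE$.

The first inequality of \eqref{eq:many} now excludes $M\ge4C_1\lambda_0$ when $q\ge Cp\log^5n$. Since $\cR=U$, both bounds in \eqref{eq:main} follow as before. \qed

\subsection*{Proofs of the Corollaries}

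\paragraph{Corollary~\ref{cor:freq}.}
Use the variable $u=T(\theta-\theta_l^0)$ on the search interval. Poisson summation for the Gaussian window gives
\[
X=\tfrac12R_le^{\mathrm i\psi}e^{-u^2/2}+e(u)
\]
for a constant phase $\psi$. The other frequencies and the truncation to $\cI$ contribute negligibly to $e$ and $e'$. Cauchy--Schwarz bounds the contribution of the fitting error, so
\[
|e|+|e'|\le\epsilon_n:=C\sqrt{p\log^4n/T}.
\]
The assumption on $R_l$ makes $\epsilon_n/R_l$ small, so every maximizer has $|u|\le1$. Setting the derivative of $|X|^2$ to zero gives $|u|\le C\epsilon_n/R_l$. Dividing by $T$ proves the claim. \qed

\paragraph{Corollary~\ref{cor:alg}.}
Convexity of the absolute value and Lemma~\ref{lem:noise}(a) give, for every $\beta$,
\[
G(\beta)\ge\av{|\tilde\varepsilon|}-L+\tfrac34\lambda_0\sum_ja_j.
\]
On the other hand, $G(\beta^{(0)})\le\av{|\tilde\varepsilon|}+\Gamma$. Hence at most $4\Gamma/\tau$ moves are accepted, and every iterate has $\sum_ja_j\le3\Gamma/\lambda_0$. In the last sweep the point does not change and every move is tested, so the output is $\tau$-stable.

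In a frequency search with $|A|+|B|=a$, the objective is $na$-Lipschitz. A grid of $O(1+na/\tau)$ points therefore gives the required accuracy, and this number is polynomial in $n$ and $\Gamma$. \qed

\end{document}
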